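# The Law of the Sharpness of Variational Gradient Descent at the Edge of Stability in a Gently Sloping Valley

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational Learning is observed to settle at a lower sharpness than gradient descent, and heavier-tailed posteriors lower it further. The known thresholds contain the current gradient, so they do not predict where the sharpness settles. We determine its distribution over training steps for Variational GD with a fixed symmetric posterior shape and a fixed number $N_s$ of samples. The loss is smooth and has a valley of slope $\varepsilon\to0$. We follow a nondegenerate stretch of training with $k$ Hessian eigenvalues at the Edge of Stability.

Let $\sigma$ be the posterior scale and $\alpha\in(1,2]$ its tail index, with $\alpha=2$ for finite variance. Put $\delta=N_s^{-1}(\sigma^\alpha/\varepsilon)^{1/(\alpha-1)}$. When $\sqrt\varepsilon\ll\delta\ll1$, all $k$ eigenvalues typically lie below the edge by an amount of exact order $\delta$. With finite variance, this gap is asymptotically deterministic and solves a Lyapunov equation. With $\alpha<2$ and $k=1$, it remains random and has an explicit limit law with infinite mean. With finite variance and $\delta\asymp\sqrt\varepsilon$, the limit is the stationary law of a noisy matrix Nosé–Hoover thermostat, which is Gaussian for $k=1$.

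## 1 Introduction

Variational Learning (VL) trains a distribution over the weights of a network and is now competitive with standard optimizers at large scale [Shen et al., 2024]. Ghosh et al. [2025] connected this success to the Edge of Stability (EoS). Gradient Descent (GD) with learning rate $\rho$ drives the sharpness, the top eigenvalue of the Hessian, to $2/\rho$ [Cohen et al., 2021]. Under VL the sharpness stops lower, and it falls further with a wider posterior, fewer Monte Carlo samples or heavier tails.

What sets its level is not understood. Ghosh et al. derive a one-step descent condition on a quadratic and hypothesize that the sharpness of a general loss hovers at the resulting threshold. That threshold contains the current gradient, so it can only be evaluated along a run. They leave heavy tails without a theory. For mini-batch noise, Liao et al. [2026] obtain a mean gap for one eigenvalue, assuming frozen coefficients, stationarity and a decorrelation property.

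In this work, we prove limit theorems for the sharpness of the discrete nonlinear algorithm, with no such assumptions on its dynamics. We work in a valley of small slope $\varepsilon$, along a nondegenerate stretch with a constant number $k$ of eigenvalues at the edge. The posterior shape and $N_s$ are fixed, and the scale $\delta$ from the abstract satisfies $\sqrt\varepsilon\lesssim\delta\ll1$.

- **Size of the gap (Theorem 3.1).** If $\delta\gg\sqrt\varepsilon$, the gap has exact order $\delta$, for every $k$ and every $\alpha\in(1,2]$.
- **Its value (Theorem 3.2).** If in addition the posterior has finite covariance, the gap solves a Lyapunov equation, for every $k$. For $k=1$ this proves an averaged form of the hypothesis of Ghosh et al. and gives the error of the instantaneous form.
- **Its fluctuations (Theorem 3.3).** For finite covariance and $\delta\asymp\sqrt\varepsilon$, the edge block of the Hessian follows the stationary law of a thermostat.
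- **Heavy tails (Theorem 4.1).** For $1<\alpha<2$, $k=1$ and $\delta\gg\sqrt\varepsilon$, the gap does not concentrate, and we compute its law.

## 2 Theoretical Tools to Analyze the Sharpness

When only the mean of the posterior is learned, VL becomes Variational GD (VGD):
$$
m_{t+1}=m_t-\frac{\rho}{N_s}\sum_{i=1}^{N_s}\nabla\ell(m_t+\sigma\zeta_{t,i}).\tag{1}
$$
The $\zeta_{t,i}\in\mathbb R^d$ are independent copies of a random vector $\zeta$.

**Assumption 1 (posterior).** $\zeta$ and $-\zeta$ have the same law, and one of the following holds.

- *Case $\alpha=2$.* $\zeta$ has a finite covariance $\Sigma\succ0$.
- *Case $1<\alpha<2$.* For each unit vector $u$, $r^\alpha\,\mathbb P(|u^\top\zeta|>r)\to\kappa(u)\in(0,\infty)$ as $r\to\infty$.

Gaussians fall under the first case. Student-t posteriors with $\nu$ degrees of freedom, multivariate or coordinatewise, fall under the first case if $\nu>2$. They fall under the second, with $\alpha=\nu$, if $1<\nu<2$.

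For $\Sigma=I$, Ghosh et al. [2025, Hypothesis 1] propose that the sharpness hovers at the positive root $\lambda^{\rm VF}_t$ of
$$
\lambda+\frac{\sigma^2\lambda^3}{N_sc_t}=\frac2\rho.\tag{2}
$$
Here $c_t$ is the squared component of $\nabla\ell(m_t)$ along the top Hessian eigenvector. They call $\rho\lambda_t^{\rm VF}/2$ the Variational Factor.

This relation alone cannot select a sharpness. On a scalar quadratic with any curvature $\lambda\in(0,2/\rho)$, the stationary mean of $c_t$ is $\rho\lambda^3\sigma^2/(N_s(2-\rho\lambda))$, and this value always satisfies (2). The missing information must come from the nonlinearity of the loss. Related work is reviewed in Appendix A.

### 2.1 Edge of Stability for Gradient Descent in a Valley

Let $\ell=g+\varepsilon h$, with $g$ and $h$ smooth. Let $\mathcal M$ be a smooth manifold of minimizers of $g$ such that $\ker\nabla^2g(p)=T_p\mathcal M$. For instance, $g$ may be an overparameterized squared loss and $\varepsilon h$ a weak prior.

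We work on an open part of $\mathcal M$ where the top $k$ eigenvalues of $\nabla^2g$ are separated from the others, and the others are smaller than $2/\rho$. Let $U(p)\in\mathbb R^{d\times k}$ be a smooth orthonormal frame of the top eigenspace. Define
$$
Y(p)=\rho\,U^\top\nabla^2g(p)\,U-2I,\qquad D=dY(p):T_p\mathcal M\to\mathrm{Sym}_k,\qquad \mathcal B=DD^*.
$$
Matrices carry the Frobenius inner product and norm. The edge is the set $Y=0$. When $D$ is onto, the *central flow* of Cohen et al. [2025] takes the form
$$
\dot p=-\rho\nabla_{\mathcal M}h-\tfrac12D^*S,\qquad S(p)=-2\rho\,\mathcal B^{-1}D\,\nabla_{\mathcal M}h.\tag{3}
$$
The flow keeps $Y$ constant. The matrix $\varepsilon S$ is the covariance of oscillations needed to cancel progressive sharpening. It depends on the loss and the learning rate, and not on the posterior.

**Assumption 2 (nondegenerate stretch).** $\bar p:[0,T]\to\mathcal M$ solves (3) with $Y(\bar p(0))=0$. Along it, $D$ is onto and $S\succ0$.

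For $k=1$ this says that the slope pushes the sharpness up. An example for any $k$ is the two-layer linear network $g=\frac12|W_2w_1|^2$, with $W_2\in\mathbb R^{k\times k}$ invertible and $h=-\frac12\operatorname{tr}(W_2S_0W_2^\top)$, where $S_0\succ0$. On its edge, $\mathcal B=8\rho\,\mathrm{Id}$ and $S=S_0$.

## 3 The Sharpness Gap of Variational GD

**Assumption 3 (scaling).** We let $\varepsilon\to0$ with $g,h,\rho,N_s$ and the law of $\zeta$ fixed. The starting point satisfies $m_0\to\bar p(0)$, and $\sigma$ varies so that
$$
\delta:=\frac1{N_s}\Big(\frac{\sigma^\alpha}{\varepsilon}\Big)^{1/(\alpha-1)}\to0,\qquad \frac{\delta}{\sqrt\varepsilon}\to\gamma\in(0,\infty].\tag{4}
$$

For finite variance, this is the range $\varepsilon^{3/2}\lesssim\sigma^2\ll\varepsilon$. We run $n=\lfloor T/\varepsilon\rfloor$ steps. Let $p_t$ be the point of $\mathcal M$ nearest to $m_t$. The rescaled oscillation and gap are
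$$
X_t=U(p_t)^\top(m_t-p_t)/\sqrt\varepsilon,\qquad\Gamma_t=-Y(p_t)/\delta,
$$
and we set them to zero where they are undefined.

To give "hovering" a precise meaning, we write $Z_t\rightsquigarrow Z(\tau)$ if
$$
\frac1n\sum_{t<n}F(\varepsilon t,Z_t)\to\frac1T\int_0^T\mathbb E\,F(\tau,Z(\tau))\,d\tau\quad\text{in probability}
$$
for every bounded continuous $F$. This describes the histogram of a single run over any macroscopic time window. In all limits, $U$, $S$ and $\mathcal B$ are evaluated at $\bar p(\tau)$.

**Theorem 3.1.** *Under Assumptions 1–3, $\max_{t\le n}|m_t-\bar p(\varepsilon t)|\to0$ in probability, and the following hold.*

1. *For each $\theta>0$ there is $K$ such that, with probability tending to one, $|X_t|+|\Gamma_t|\le K$ for all but a fraction $\theta$ of the steps. If $\gamma=\infty$, we may also require $\Gamma_t\succeq I/K$ at these steps.*
2. *The top $k$ eigenvalues of $\rho\nabla^2\ell(m_t)$ are those of*
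$$
2I-\delta\,\Gamma_t+\rho\sqrt\varepsilon\;U^\top\nabla^3g(p_t)[UX_t]\,U,\tag{5}
$$
*up to errors $\delta Z_t$ with $Z_t\rightsquigarrow0$. If $\gamma=\infty$, the last term of (5) can be dropped.*

The proof is in Appendix B. For $\gamma=\infty$, VGD therefore lies below $2/\rho$ in all $k$ edge directions, by an amount of exact order $\delta$.

The next result gives the constant for finite variance. Write $\mathcal L_P(A)=PA+AP$ and $\Sigma_U=U^\top\Sigma U$.

**Theorem 3.2.** *Under Assumptions 1–3 with $\alpha=2$ and $\gamma=\infty$, we have $(X_t,\Gamma_t)\rightsquigarrow(X,\Gamma_*)$. Here $X\sim\mathcal N(0,S)$, and $\Gamma_*\succ0$ is the solution of*
$$
\Gamma_*S+S\Gamma_*=4\Sigma_U.\tag{6}
$$

The proof is in Appendix C. For an isotropic posterior, $\Gamma_*=2S^{-1}$. Let $s_1\ge\dots\ge s_k$ be the eigenvalues of $S$. Then, outside a vanishing fraction of the steps,
$$
\lambda_i\big(\nabla^2\ell(m_t)\big)=\frac2\rho\Big(1-(1+o(1))\frac{\sigma^2}{N_s\,\varepsilon s_i}\Big),\qquad i=1,\dots,k.
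$$
The right side can be computed without running VGD.

The theorem also identifies the mechanism. Sampling noise does not enlarge the oscillations, because the slope of the valley fixes their covariance at $\varepsilon S$. The Hessian instead retreats from the edge until its damping removes the energy that the noise injects.

### 3.1 Nature of the Fluctuations

When $\gamma<\infty$, the gap is as small as the oscillations of the sharpness, and it no longer concentrates.

**Theorem 3.3.** *Suppose Assumptions 1–3 hold with $\alpha=2$ and $\gamma<\infty$. For almost every $\tau$, the diffusion*
$$
dX=-\Gamma X\,ds+2\Sigma_U^{1/2}\,dW_s,\qquad d\Gamma=\frac1{2\gamma^2}\,\mathcal B(XX^\top-S)\,ds\tag{7}
$$
*has exactly one invariant probability measure $\pi_\tau$, and $(X_t,\Gamma_t)\rightsquigarrow\pi_\tau$.*

*Suppose also that $\mathcal B$ commutes with $\mathcal L_{S^{-1}}$. Then $X$ and $\Gamma$ are independent under $\pi_\tau$, with*
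$$
X\sim\mathcal N(0,S),\qquad\Gamma\sim\mathcal N\big(\Gamma_*,\ \gamma^{-2}\mathcal B\,\mathcal L_{S^{-1}}^{-1}\big).
$$

The commutation condition always holds for $k=1$. It also holds if $S$ or $\mathcal B$ is a multiple of the identity, as in the linear network above. If both are, the edge block of the Hessian at $p_t$ is a shifted and scaled Gaussian Orthogonal Ensemble in the limit.

For $k=1$, (7) is the noisy Nosé–Hoover thermostat of Jones and Leimkuhler [2011], whose Gaussian stationary law is known. The gap plays the role of the friction, and $S$ that of the temperature. What is new here is that VGD has this law along the whole stretch of training.

### 3.2 Comparison with the Variational Factor and with SGD

Take $k=1$ and $\Sigma=I$. Let $\lambda(p)$ be the top eigenvalue of $\nabla^2g(p)$, and let $\lambda_t$ be the sharpness of $\ell$ at $m_t$. At $\bar p(\varepsilon t)$, define
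$$
a=-\varepsilon\langle\nabla_{\mathcal M}h,\nabla_{\mathcal M}\lambda\rangle,\qquad\beta=|\nabla_{\mathcal M}\lambda|^2,\qquad g_3=\nabla^3g[U,U,U],\qquad\Delta=\frac{\beta\sigma^2}{\rho N_sa}.
$$
The numbers $a$ and $\beta$ are the valley versions of the sharpening and self-stabilization coefficients of Damian et al. [2023].

**Corollary 3.4.** *Suppose Assumptions 1–3 hold with $\alpha=2$, $k=1$ and $\Sigma=I$. Let $G$ be a standard normal variable. If $\gamma=\infty$, then*
$$
\frac{2/\rho-\lambda_t}{\Delta}\rightsquigarrow1,\qquad\frac{2/\rho-\lambda_t^{\rm VF}}{\Delta}\rightsquigarrow\frac1{G^2}.
$$
*If $\gamma<\infty$, then*
$$
\frac{\lambda_t-(2/\rho-\Delta)}{\sqrt{a(1+2g_3^2/\beta)}}\rightsquigarrow G.
$$

For $\gamma=\infty$, equation (2) thus gives the right gap when $c_t$ is replaced by $4\varepsilon S/\rho^2$, the mean of its limiting law. With the instantaneous $c_t$, the predicted gap is off by the random factor $G^{-2}$. The sharpness exceeds that threshold for a limiting fraction $\mathbb P(|G|<1)\approx68\%$ of the steps.

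The gap $\Delta$ agrees with the formula $\rho\beta\sigma_u^2/(4a)$ of Liao et al. [2026] when their gradient-noise variance $\sigma_u^2$ is set to $4\sigma^2/(\rho^2N_s)$. They assume a decorrelation between oscillation and gap. For weight noise, Theorem 3.3 derives asymptotic independence, over order $\varepsilon^{-1}$ steps. Their coupling covers order $\varepsilon^{-1/2}$ steps. We make no claim about mini-batch noise, since our proof uses that the Hessian removes the component of weight noise along the valley.

## 4 Edge of Stability under Heavy-Tailed Posteriors

For a Student-t posterior with $\nu>2$, Theorem 3.2 shows that the tails matter only through the variance. They multiply the Gaussian gap by $\nu/(\nu-2)$. Below $\nu=2$, both the scale and the nature of the gap change.

**Theorem 4.1.** *Under Assumptions 1–3 with $1<\alpha<2$, $k=1$ and $\gamma=\infty$,*
$$
\Gamma_t\rightsquigarrow\Big(\frac{4\,\kappa(U)\,(2\mathcal B)^{\alpha/2-1}}{S}\Big)^{1/(\alpha-1)}Z_\alpha .
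$$
*The law of $Z_\alpha>0$ depends only on $\alpha$. It is determined by the moments*
$$
\mathbb E\,Z_\alpha^{-j(\alpha-1)}=\prod_{i=1}^j\frac{2}{\mathrm B\big(1-\frac\alpha2,\ \frac{i(\alpha-1)}2\big)},\qquad j=1,2,\dots,\tag{8}
$$
*where $\mathrm B$ is the Beta function. Moreover, $\mathbb P(Z_\alpha>r)\sim r^{1-\alpha}/(\alpha-1)$, so $\mathbb EZ_\alpha=\infty$.*

The proof is in Appendix D. The law solves the stationarity equation of a sawtooth process. Progressive sharpening closes the gap at constant speed, and a kick of rescaled size $J$ moves it from $\Gamma$ to $\sqrt{\Gamma^2+J^2}$.

**No deterministic gap.** The fluctuations of the gap are as large as the gap itself. Its tail exponent is $\alpha-1$, which is heavier than that of the posterior.

**Effect of the tails.** We can write $\delta=N_s^{-1}\sigma(\sigma/\varepsilon)^{1/(\alpha-1)}$, and (4) forces $\sigma\gg\varepsilon$. Within this range, lowering $\alpha$ at the same $\sigma$ enlarges the gap by a power of $\sigma/\varepsilon$.

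**Effect of the samples.** In Theorems 3.2 and 4.1 the limit of $\Gamma_t$ does not depend on $N_s$. The gap is therefore proportional to $1/N_s$ in both cases, although averaging shrinks heavy-tailed noise more slowly than Gaussian noise.

## 5 Conclusion and Discussion

In a gently sloping valley, the sharpness of VGD is set by a balance between progressive sharpening and the energy injected by sampling. This balance gives limit laws that account for the three trends reported by Ghosh et al. [2025]: the dependence on the posterior variance, on the number of samples and on the tails.

The results are asymptotic and concern fixed dimension. They do not cover moments when eigenvalues join or leave the edge, learned covariances, or $\delta$ outside the range (4). Tail indices $\alpha\le1$ and the Student-t posterior with $\nu=2$ are also excluded. For heavy tails with $k>1$, we obtain the order of the gap but not its law. Without the commutation condition, the law in Theorem 3.3 is characterized but not explicit.

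# Supplementary Material

## A Related Works

**Variational Learning.** Ghosh et al. [2025] introduced the questions studied here. Marusic et al. [2026] extend their descent analysis to learned covariances and smooth losses. In both works the threshold depends on the current signal-to-noise ratio of the gradient.

**Gradient Descent at the Edge of Stability.** The noiseless form of our reduced recursion for $k=1$ is the self-stabilization model of Damian et al. [2023]. Our energy is a matrix version of the quadratic part of their conserved potential. Cohen et al. [2025] introduced the central flow, Berthier [2026] derives it perturbatively in a sharp valley, and Triggiano [2026] proves averaging principles for a stochastic model and for GD on structured losses. Tracking the flow is only a preliminary step for us, since the gap vanishes at the scale of the flow.

**Stability of GD with Noise.** Liao et al. [2026] is the closest work and is discussed in Section 3.2. Schmid and Murray [2026] model SGD at finite step size by moment equations. Damian et al. [2021] show that label noise induces a regularizer that diverges logarithmically at the edge.

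**Thermostats and Storage Processes.** Adaptive thermostats were developed for sampling by Jones and Leimkuhler [2011] and Ding et al. [2014]. Equation (23) is a stationarity equation of the type known for storage processes [Harrison and Resnick, 1976]. Identifying limits through occupation measures follows Kurtz [1992].

## B Proof of Theorem 3.1

Replacing $(g,h)$ by $(\rho g,\rho h)$, we take $\rho=1$. This leaves $Y$, $\mathcal B$ and $S$ unchanged.

Constants $c,C>0$ do not depend on $\varepsilon$ or on the parameters $\eta,L,\theta$ below. The symbol $o(1)$ denotes a quantity that tends to zero in probability for fixed parameters, uniformly over the time indices involved. We write $\mathbb E_t$ for expectation given the samples drawn before step $t$. By (4),
$$
\sigma^\alpha=\varepsilon(N_s\delta)^{\alpha-1}=o(\varepsilon),\qquad\sigma=o(\sqrt\varepsilon),\qquad\delta\ge c\sqrt\varepsilon.\tag{9}
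$$

**Localization.** Fix a small $\eta>0$, to be chosen in Step 4. Replace $\zeta_{t,i}$ by zero whenever $\sigma|\zeta_{t,i}|>\eta$. This preserves symmetry. It alters the run with probability at most $C\eta^{-\alpha}\sigma^\alpha/\varepsilon\to0$.

Let $\bar\zeta_t$ be the mean of the truncated samples, and let $e_t=\sigma\max_i|\zeta_{t,i}|$. Then $\mathbb Ee_t^2\le C\sigma^\alpha$, so $\sum_{t<n}e_t^2=o(1)$.

Let $\hat n$ be the smaller of $n$ and the first $t$ with $|m_t-\bar p(\varepsilon t)|>\eta$. Up to and including time $\hat n$, this distance is at most $C\eta$. Hence $p_t$ is well defined, $Y_t=Y(p_t)$ is $O(\eta)$, and $S$ and $\mathcal B$ are uniformly positive definite at $p_t$. In one-step formulas, coefficients are evaluated at $p_t$.

### Step 1: Reduced recursion

Let $v_t=m_t-p_t$, $x_t^0=U^\top v_t$ and $w_t=v_t-Ux_t^0$. Define
$$
q_t=-\tfrac12\nabla^3g(p_t)[Ux^0_t,Ux_t^0]-\varepsilon\nabla h(p_t),\qquad x_t=(-1)^t\big(x_t^0-\tfrac12U^\top q_t\big),
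$$
$$
\xi_t=(-1)^t\sigma(2I+Y_t)U^\top\bar\zeta_t,
$$
$$
\omega_t=(|v_t|+|Y_t|+\varepsilon)(|v_t|^2+\varepsilon)+|w_t||v_t|+e_t(|v_t|+e_t).
$$
Note that $|x_t^0|\le2|x_t|+C\varepsilon$, and that $\xi_t$ is conditionally symmetric.

**Lemma B.1.** *Put $z_t=(I+Y_t)x_t$ and $\hat Y_t=Y_t+\frac12\mathcal B(\varepsilon S-x_tx_t^\top)$. For $t<\hat n$,*
$$
x_{t+1}=z_t+\xi_t+O(\omega_t),\qquad Y_{t+1}=\hat Y_t+O(\omega_t),\tag{10}
$$
$$
p_{t+1}-p_t=-\varepsilon\nabla_{\mathcal M}h-\tfrac12D^*(x_tx_t^\top)+O(\omega_t),\tag{11}
$$
$$
|w_{t+1}|\le(1-c)|w_t|+C(|x_t|^2+\varepsilon+e_t).\tag{12}
$$

*Proof.* Drop the index $t$, mark time $t+1$ by a prime, and let $H=\nabla^2g(p)$. Taylor expansion of (1) at $p$ gives
$$
m'=p+\tilde v+q+O(\omega),\qquad\tilde v=(I-H)v-\sigma H\bar\zeta.
$$
The vector $\tilde v$ is normal to $\mathcal M$. At $p+\tilde v$, the nearest-point map has value $p$ and derivative $P+O(|\tilde v|)$, where $P$ projects onto $T_p\mathcal M$. Since $|\tilde v||q|+|q|^2=O(\omega)$, we obtain
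$$
p'=p+Pq+O(\omega),\qquad v'=\tilde v+(I-P)q+O(\omega).
$$

Differentiate $Y=U^\top HU-2I$. Since $HU=U(2I+Y)$ and $U^\top U=I$, this gives $D\dot p=U^\top\nabla^3g[\dot p]U+O(|Y||\dot p|)$. Therefore $Pq=-\varepsilon\nabla_{\mathcal M}h-\frac12D^*(xx^\top)+O(\omega)$, which is (11). Applying $D$ and using (3) gives the equation for $Y$.

Next, $U(p')=U+O(|q|+\omega)$, so
$$
(x^0)'=-(I+Y)x^0-\sigma(2I+Y)U^\top\bar\zeta+U^\top q+O(\omega).
$$
In particular, $(x^0)'=-x^0+O(|Y||x^0|+e+|q|+\omega)$. As $q$ is even in $x^0$, it follows that $U(p')^\top q'=U^\top q+O(\omega)$. Subtract half of this identity from the last display and use $|Y||q|=O(\omega)$. This gives the equation for $x$.

Finally, $w'=(I-H)w+O(e+|q|+\omega)$. On the normal directions orthogonal to $U$, the matrix $I-H$ is a uniform contraction. Also $|q|+\omega\le C(|x|^2+\varepsilon+e)+C\eta|w|$. This proves (12) for small $\eta$. ∎

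### Step 2: The slope fixes the size of the oscillations

Let $r_*=\max_{t\le\hat n}(|x_t|+|Y_t|)$, so that $r_*\le C\eta$. For an integer interval $J=[t_1,t_2)\subset[0,\hat n)$, set
$$
|J|=\varepsilon(t_2-t_1),\qquad Q_J=\sum_{t\in J}(|x_t|^2+\varepsilon),\qquad\Omega_J=\sum_{t\in J}\omega_t.
$$

**Lemma B.2.** *Uniformly in $J$,*
$$
Q_J\le C(|J|+r_*)+o(1),\qquad\Omega_J+\sum_{t\in J}|w_t|^2\le Cr_*(|J|+r_*)+o(1).\tag{13}
$$
*For every smooth symmetric-matrix-valued function $A(\tau,p)$,*
$$
\Big|\sum_{t\in J}\big\langle A(\varepsilon t,p_t),\,x_tx_t^\top-\varepsilon S\big\rangle\Big|\le C_A\,r_*+o(1).\tag{14}
$$

*Proof.* By (12), $\max_{t\le\hat n}|w_t|\le Cr_*^2+o(1)$. Squaring (12) and summing gives
$$
\sum_J|w_t|^2\le Cr_*^2(Q_J+r_*)+o(1).
$$
Cauchy–Schwarz then gives $\Omega_J\le Cr_*(Q_J+r_*)+o(1)(1+Q_J)$.

By (10), $x_tx_t^\top-\varepsilon S=-2\mathcal B^{-1}(Y_{t+1}-Y_t)+O(\omega_t)$. By (11), the path $(\varepsilon t,p_t)$ has variation at most $C(Q_J+\Omega_J)$ on $J$. Summation by parts therefore bounds the left side of (14) by $C_A\big(r_*(1+Q_J)+\Omega_J\big)$.

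Taking $A=I$ yields $Q_J\le C(|J|+r_*)+Cr_*Q_J+o(1)(1+Q_J)$. For small $\eta$, the terms containing $Q_J$ on the right can be absorbed. All the claims follow. ∎

### Step 3: Noise limits the time spent above a level

We need two noise estimates. Let $\sigma\ll b\ll1$ and $\Lambda_b=(\sigma/b)^\alpha$. For small $\varepsilon$ and every unit vector $u$,
$$
\mathbb E_t\min\Big(\frac{|\xi_t|}b,\frac{|\xi_t|^2}{b^2}\Big)\le C\Lambda_b,\qquad\mathbb E_t\frac{(u^\top\xi_t)^2}{b^2+|\xi_t|^2}\ge c\Lambda_b.\tag{15}
$$

For $\alpha=2$, the first is a variance bound. The second follows by restricting all samples to a large fixed ball.

For $\alpha<2$, the first follows by integrating $\mathbb P_t(|\xi_t|>r)\le C(\sigma/r)^\alpha$. For the second, recall that regularly varying tails add under independent sums [Feller, 1971, VIII.8]. Thus, for unit $u\in\mathbb R^d$,
$$
\mathbb P(\sigma|u^\top\bar\zeta_t|>b)=(\kappa(u)+o(1))\,N_s^{1-\alpha}\Lambda_b.\tag{16}
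$$
Truncation changes this probability by $O(\eta^{-\alpha}\sigma^\alpha)=o(\Lambda_b)$. Applying the upper tail bound to $(u-u')^\top\bar\zeta_t$ shows that $\kappa$ is continuous and that (16) is uniform in $u$. Hence, for a large constant $C'$, the event $\{|u^\top\xi_t|>b,\ |\xi_t|\le C'b\}$ has probability at least $c\Lambda_b$. This proves (15).

We also need a comparison with the origin. Let $F$ be even and bounded, with $|\nabla^jF|\le Cb^{-j}$ for $j\le3$. The second difference $\frac12[F(z+\xi)+F(z-\xi)]-F(z)$ has $z$-gradient at most $Cb^{-1}\min(1,|\xi|^2/b^2)$. By symmetry of $\xi_t$ and (15),
$$
\mathbb E_tF(z+\xi_t)-F(z)=\mathbb E_tF(\xi_t)-F(0)+O(\Lambda_b|z|/b).\tag{17}
$$
The conditional variance of $F(z+\xi_t)$ is $O(\Lambda_b)$.

**Lemma B.3.** *For fixed $L\ge1$, uniformly in $J$,*
$$
\varepsilon\,\#\{t\in J:\lambda_{\max}(Y_t)\ge L^3\delta\}\le C(L^{-1}+Lr_*)(|J|+r_*)+o(1).
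$$
*If $\gamma=\infty$, then for fixed $\theta\in(0,1]$,*
$$
\varepsilon\,\#\{t<\hat n:\lambda_{\max}(Y_t)\ge-\theta\delta\}\le C\theta^{\alpha-1}+o(1).
$$

*Proof.* Take $(b,l)=(L\sqrt\varepsilon,L^3\delta)$ in the first case and $(b,l)=(\theta\delta,-\theta\delta)$ in the second. Put $l_0=l-|l|$. Let $\phi$ equal $0$ below $l_0$, equal $1$ above $l$, and be linear in between. Define
$$
f(x,Y)=\frac{x^\top\phi(Y)\,x}{b^2+|x|^2}\in[0,1].
$$
This function is $C/b$-Lipschitz in $x$ and $C/|l|$-Lipschitz in $Y$.

Let $y_i$ be the eigenvalues of $Y$, and let $x_i$ be the coordinates of $x$ in its eigenbasis. Then $f$ is the weighted mean of $\phi$, with weights $x_i^2$ at $y_i$ and weight $b^2$ at $l_0$. Multiplying the weights by the increasing function $(1+y)^2$ cannot decrease the mean of the nondecreasing function $\phi$. Since $l_0\le0$, this gives
$$
f((I+Y)x,Y)\ge(1+l_0)^2f(x,Y)\ge f(x,Y)-C|x|^2/|l|.
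$$
The last step uses that either $l_0=0$, or $l_0=2l$ and $b=|l|$.

If $\lambda_{\max}(Y_t)\ge l$, then (15) gives $\mathbb E_tf(\xi_t,Y_t)\ge c\Lambda_b$. Otherwise this expectation is still nonnegative. By (10) and (17), the increment of $f(x_t,Y_t)$ is therefore at least
$$
c\Lambda_b\mathbf 1\{\lambda_{\max}(Y_t)\ge l\}-C\Lambda_b\frac{|x_t|}b-C\frac{|x_t|^2+\varepsilon+\omega_t}{|l|}-C\frac{\omega_t}b,
$$
plus a martingale difference of variance $O(\Lambda_b)$.

Sum over $J$ and multiply by $\varepsilon/\Lambda_b=N_s^{1-\alpha}\delta(b/\delta)^\alpha\to0$. The boundary terms vanish. So does the martingale, uniformly in $J$, by Doob's inequality. The quantity to be bounded is thus at most
$$
C\frac{\sqrt\varepsilon}bQ_J+C\Big(\frac b\delta\Big)^\alpha\Big[\frac\delta{|l|}(Q_J+\Omega_J)+\frac\delta b\,\Omega_J\Big]+o(1).
$$
Insert the two choices of $(b,l)$, and use (9) and (13). ∎

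### Step 4: Energy

Define $E(x,Y,p)=\frac12|x|^2+\langle Y,\mathcal B(p)^{-1}Y\rangle$, and let $E_t$ be its value at time $t$. In the noiseless step, the two terms $x_t^\top Y_tx_t$ cancel:
$$
E(z_t,\hat Y_t,p_t)-E_t=\varepsilon\langle S,Y_t\rangle+O\big((E_t+\varepsilon)(|x_t|^2+\varepsilon)\big).\tag{18}
$$
Let $K=L^4$ and $R=(E+K^2\delta^2)^{1/2}$. This function is $C$-Lipschitz in $(x,Y)$, and its derivative in $p$ is $O(R)$. Its increment has three parts.

*The noiseless step.* By (18) and concavity of the square root, it adds at most
$$
\frac{\varepsilon\langle S,Y_t\rangle}{2R_t}+CR_t(|x_t|^2+\varepsilon).
$$
Since $S\succeq cI$, we have $\langle S,Y\rangle\le C\lambda_{\max}(Y)_+-c|Y|$. Also $|Y|\ge c\sqrt E-C|x|$. Hence
$$
\frac{\langle S,Y_t\rangle}{R_t}\le C\,\mathbf 1\{\lambda_{\max}(Y_t)\ge L^3\delta\}+\frac CL+\frac{C|x_t|}{K\delta}-c\,\mathbf 1\{E_t\ge K^2\delta^2\}.
$$

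*The noise.* The second difference of $R$ in $x$ is at most $C\min(|\xi|,|\xi|^2/(K\delta))$. By (9) and (15), its mean is at most $C\varepsilon K^{1-\alpha}$. The remaining martingale has total variance $O(\sigma^\alpha/\varepsilon)\to0$.

*The errors and the motion of $p_t$.* By (13), these add at most $Cr_*(|J|+r_*)+o(1)$ over $J$.

Put $\chi_L=L^{-1}+L^{4(1-\alpha)}$. Summing the three parts and applying Lemma B.3 gives
$$
R_{t_2}-R_{t_1}+c\,\varepsilon\,\#\{t\in J:E_t\ge K^2\delta^2\}\le C(\chi_L+Lr_*)(|J|+r_*)+o(1).\tag{19}
$$

Let $t_2$ be a time at which $r_*$ is attained. Let $t_1\le t_2$ be the last time with $E_{t_1}<K^2\delta^2$, or zero if there is none. Then $R_{t_1}=o(1)$ and $R_{t_2}\ge cr_*$. All steps of $J$, except possibly the first, are counted in (19). Therefore
$$
c\,(|J|+r_*)\le C(\chi_L+L\eta)(|J|+r_*)+o(1).
$$
Choose $L$ large, and then $\eta$ small, so that the right coefficient is at most $c/2$. We conclude that $r_*=o(1)$.

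### Step 5: Conclusion

Lemma B.2 now gives, on $J=[0,\hat n)$,
$$
Q_J\le C+o(1),\qquad\Omega_J=o(1),\qquad\sum_J|w_t|^2=o(1),\tag{20}
$$
and the sums in (14) are $o(1)$.

By (11) and (14), $p_t=p_0+\varepsilon\sum_{s<t}V(p_s)+o(1)$, where $V$ is the vector field in (3). Grönwall's inequality gives $\max_{t\le\hat n}|p_t-\bar p(\varepsilon t)|=o(1)$. Also $\max_{t\le\hat n}|v_t|=o(1)$. Thus $\hat n=n$ with probability tending to one, and $m_t$ tracks the flow.

Apply (19) to $[0,n)$ with arbitrary $L$. It gives $\varepsilon\,\#\{t:E_t\ge L^8\delta^2\}\le C\chi_L+o(1)$, which controls $|\Gamma_t|$. The bound on $Q_J$ controls $|X_t|$. The second part of Lemma B.3 controls $\lambda_{\min}(\Gamma_t)$. This proves part 1.

For part 2, write $\nabla^2\ell(m_t)=\nabla^2g(p_t)+\nabla^3g(p_t)[v_t]+O(|v_t|^2+\varepsilon)$. Because of the spectral gap, its top $k$ eigenvalues are those of its compression to $U$, up to $O(|v_t|^2+\varepsilon)$. They therefore differ from those of (5) by $O(|w_t|+|v_t|^2+\varepsilon)$. By (20), the time average of this error is $o(\sqrt\varepsilon)$. The last term of (5) has time-averaged norm $O(\sqrt\varepsilon)$, which is $o(\delta)$ if $\gamma=\infty$. ∎

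## C Proofs of Theorems 3.2 and 3.3

Let $\mu^\varepsilon$ be the empirical measure of $(\varepsilon t,x_t/\sqrt\varepsilon,\Gamma_t)$ over $t<n$. By Appendix B, the laws of these random measures are tight. Let $\mu$ be any subsequential limit in distribution. Its time marginal is uniform, and we write $\mu_\tau$ for its conditional law of $(X,\Gamma)$. It suffices to show that $\mu$ is almost surely the stated deterministic measure.

In Lemmas C.1 and C.2 we multiply the test function by a smooth function of $\varepsilon t$. Countable dense families of test functions then give the claims almost surely, for almost every $\tau$. Constants may depend on the test function.

### Step 1: Two stationarity equations

**Lemma C.1.** *If $\alpha=2$, then $\mu_\tau(\mathcal Af)=0$ for all $f\in C_c^\infty$, where*
$$
\mathcal A=2\operatorname{tr}(\Sigma_U\nabla_X^2)-\langle\Gamma X,\nabla_X\rangle+\frac1{2\gamma^2}\langle\mathcal B(XX^\top-S),\nabla_\Gamma\rangle.
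$$
*The last term is absent if $\gamma=\infty$.*

*Proof.* Sum the increments of $f(x_t/\sqrt\varepsilon,\Gamma_t)$ and multiply by $\varepsilon/\delta\to0$. The boundary terms and the variation of the time factor vanish. The errors in (10) contribute at most $C(\varepsilon/\delta)(\varepsilon^{-1/2}+\delta^{-1})\sum_t\omega_t=o(1)$.

In rescaled variables, the noiseless step is
$$
(X,\Gamma)\mapsto\Big(X-\delta\Gamma X,\ \Gamma+\frac\varepsilon{2\delta}\mathcal B(XX^\top-S)\Big).
$$
Since $|z_t|\ge|x_t|/2$, this step changes $f$ only when the state lies in a fixed compact set. There its displacement is $O(\delta)$. Taylor expansion gives $\delta$ times the first-order part of $\mathcal Af$, plus $o(\delta)$.

The noise $\xi_t/\sqrt\varepsilon$ is centered, with covariance $\delta(4\Sigma_U+o(1))$. The Hessian of $f$ is bounded and uniformly continuous, and $\zeta$ has finite variance. So the noise contributes $\delta$ times the second-order part of $\mathcal Af$, plus $o(\delta)$, uniformly in the state. The rescaled martingale has variance $O(\varepsilon/\delta)\to0$.

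Finally, $p_t$ tracks $\bar p$, and $\mathcal Af$ is bounded and continuous. The identity therefore passes to $\mu$. ∎

For $\gamma=\infty$, the equation for $\Gamma$ has disappeared from Lemma C.1. The energy supplies the missing relation.

**Lemma C.2.** *Let $\gamma=\infty$ and $u=\langle\Gamma,\mathcal B^{-1}\Gamma\rangle$. For all $\psi\in C_c^\infty([0,\infty))$,*
$$
\mu_\tau\big(\langle S,\Gamma\rangle\,\psi(u)\big)=\mu_\tau\big(\mathcal J\psi(u)\big),\tag{21}
$$
*where*
$$
\mathcal J\psi(u)=\begin{cases}2\operatorname{tr}(\Sigma_U)\,\psi(u)&\text{if }\alpha=2,\\[2pt] \kappa(U)\displaystyle\int_0^\infty\psi(u+s)\,(2/s)^{\alpha/2}\,ds&\text{if }\alpha<2\text{ and }k=1.\end{cases}
$$

*Proof.* Let $\varphi(u)=-\int_u^\infty\psi$ and $F=\varphi(E/\delta^2)$. Then $F$ is $C/\delta$-Lipschitz in $(x,Y)$ and $C$-Lipschitz in $p$. Sum its increments and multiply by $\delta$. By (20), the boundary terms, the time factor, the motion of $p_t$ and the errors all contribute $o(1)$.

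The noiseless step changes $F$ only if $E_t\le C\delta^2$. By (18), it contributes
$$
-\varepsilon\,\psi(E_t/\delta^2)\langle S,\Gamma_t\rangle+O\big(\delta(|x_t|^2+\varepsilon)\big).
$$
Replacing $E_t/\delta^2$ by $u_t=\langle\Gamma_t,\mathcal B^{-1}\Gamma_t\rangle$ costs $C\varepsilon\sum_t|x_t|^2/\delta^2=o(1)$ in total.

For the noise, apply (17) with $b=\delta$, so that $\Lambda_b=O(\varepsilon/\delta)$. Its error sums to $C\varepsilon\sum_t|x_t|/\delta=o(1)$. The rescaled martingale has variance $O(\delta)$. With $\hat u_t=\langle\hat Y_t,\mathcal B^{-1}\hat Y_t\rangle/\delta^2$, the main term is
$$
\delta\,\mathbb E_t\Big[\varphi\Big(\hat u_t+\frac{|\xi_t|^2}{2\delta^2}\Big)-\varphi(\hat u_t)\Big]=\delta\int_0^\infty\psi(\hat u_t+s)\,\mathbb P_t(|\xi_t|^2>2\delta^2s)\,ds.
$$
This equals $\varepsilon(\mathcal J\psi(\hat u_t)+o(1))$, uniformly in $t$:

- For $\alpha=2$, use $\mathbb E_t|\xi_t|^2=4\varepsilon\delta(\operatorname{tr}\Sigma_U+o(1))$, $\sigma/\delta\to0$ and dominated convergence.
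- For $\alpha<2$, (9) and (16) give $(\delta/\varepsilon)\,\mathbb P_t(|\xi_t|^2>2\delta^2s)=\kappa(U)(2/s)^{\alpha/2}+o(1)$. The left side is at most $Cs^{-\alpha/2}$, which is locally integrable.

Finally, $\mathcal J\psi(u)$ is a bounded Lipschitz function of $\Gamma$, and $\varepsilon\sum_t|\hat Y_t-Y_t|/\delta=o(1)$. So we can replace $\hat u_t$ by $u_t$ and pass to the limit. ∎

### Step 2: Standard facts

We use three published results.

- **Echeverría's theorem** [Ethier and Kurtz, 1986, Theorem 4.9.17]. Let $\mathcal A$ generate a non-explosive diffusion with smooth coefficients. A probability measure with $\mu(\mathcal Af)=0$ for all $f\in C_c^\infty$ is invariant.
- **Hörmander's theorem** [1967]. Suppose smooth vector fields $V_0,\dots,V_j$ and their brackets span at every point. Then, for smooth $c_0$, distributional solutions of $(\sum_{i\ge1}V_i^2+V_0+c_0)f=0$ are smooth.
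- **The support theorem** [Stroock and Varadhan, 1972]. With positive probability, a diffusion with additive noise stays uniformly close, on a bounded time interval, to any solution obtained by replacing the Brownian motion with a smooth control.

### Step 3: Proof of Theorem 3.2

By Theorem 3.1, $\Gamma\succ0$ under $\mu$. By Lemma C.1 and Echeverría's theorem, the conditional law of $X$ given $(\tau,\Gamma)$ is invariant for an Ornstein–Uhlenbeck process. It is therefore $\mathcal N(0,S_\Gamma)$, where $S_\Gamma\succ0$ solves $\Gamma S_\Gamma+S_\Gamma\Gamma=4\Sigma_U$. Equation (6) says that $S_{\Gamma_*}=S$.

Let $\psi\uparrow1$ in (21), and use $\langle\Gamma,S_\Gamma\rangle=2\operatorname{tr}\Sigma_U$. This gives the first relation below. For the second, use (14) with $A=\Gamma_*\succ0$, together with Fatou's lemma:
$$
\mu\langle\Gamma,S_\Gamma-S\rangle=0,\qquad\mu\langle\Gamma_*,S_\Gamma-S\rangle\le0.
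$$
Hence
$$
\mu\langle\Gamma-\Gamma_*,\,S_\Gamma-S_{\Gamma_*}\rangle\ge0.\tag{22}
$$

We claim that the integrand is negative unless $\Gamma=\Gamma_*$. Differentiating the Lyapunov equation in a direction $\dot\Gamma\ne0$ gives $\mathcal L_\Gamma\dot S_\Gamma=-\mathcal L_{S_\Gamma}\dot\Gamma$. With $A=\mathcal L_\Gamma^{-1}\dot\Gamma$,
$$
-\langle\dot\Gamma,\dot S_\Gamma\rangle=\langle\mathcal L_{S_\Gamma}A,\mathcal L_\Gamma A\rangle=2\operatorname{tr}(S_\Gamma A\Gamma A)+4\operatorname{tr}(A^2\Sigma_U)>0.
$$
Integrating along the segment from $\Gamma_*$ to $\Gamma$ proves the claim. By (22), $\Gamma=\Gamma_*$ almost everywhere, and then $X\sim\mathcal N(0,S)$. Step 5 transfers this from $x_t/\sqrt\varepsilon$ to $X_t$. ∎

### Step 4: Proof of Theorem 3.3

*Invariance.* The function $V=\frac12|X|^2+\gamma^2\langle\Gamma,\mathcal B^{-1}\Gamma\rangle$ satisfies
$$
\mathcal AV=2\operatorname{tr}\Sigma_U-\langle S,\Gamma\rangle\le C(1+V).
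$$
So (7) does not explode, and Lemma C.1 shows that $\mu_\tau$ is invariant.

*Smooth densities.* The noise fields span the $X$ directions. The double bracket of the drift with $\partial_{X_i}$ and $\partial_{X_j}$ is the constant field $\frac1{2\gamma^2}\mathcal B(\mathbf e_i\mathbf e_j^\top+\mathbf e_j\mathbf e_i^\top)$ in the $\Gamma$ variables. These fields span $\mathrm{Sym}_k$. By Hörmander's theorem applied to $\mathcal A^*$, every invariant probability measure has a continuous density.

*Accessibility.* A control can make $X$ follow any smooth path, and then
$$
\Gamma(s)=\Gamma(0)+\frac1{2\gamma^2}\,\mathcal B\Big(\int_0^sXX^\top-sS\Big).
$$
Given a target $\Gamma'$, the matrix $sS+2\gamma^2\mathcal B^{-1}(\Gamma'-\Gamma(0))$ is positive definite for large $s$. It can then be approximated by $\int_0^sXX^\top$, for a smooth path with prescribed endpoints. By the support theorem, every invariant probability measure charges every nonempty open set.

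*Uniqueness.* Two distinct invariant probability measures would give two mutually singular ones, namely the normalized positive and negative parts of their difference. The sets where their continuous densities are positive would be disjoint, open and nonempty. This contradicts accessibility. So $\mu_\tau=\pi_\tau$.

*The Gaussian case.* Let $\tilde\Gamma=\Gamma-\Gamma_*$. If $\mathcal B$ and $\mathcal L_{S^{-1}}$ commute, then $\mathcal B^{-1}\mathcal L_{S^{-1}}$ is symmetric and positive definite. Consider the density
$$
\pi\propto\exp\Big(-\tfrac12X^\top S^{-1}X-\tfrac{\gamma^2}2\langle\tilde\Gamma,\mathcal B^{-1}\mathcal L_{S^{-1}}\tilde\Gamma\rangle\Big).
$$
Split $\mathcal A$ into the Ornstein–Uhlenbeck generator with friction $\Gamma_*$ and the vector field
$$
V_0=\Big(-\tilde\Gamma X,\ \tfrac1{2\gamma^2}\mathcal B(XX^\top-S)\Big).
$$
The first part preserves $\pi$ by (6). For the second,
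$$
\operatorname{div}V_0+V_0\cdot\nabla\log\pi=-\operatorname{tr}\tilde\Gamma+X^\top\tilde\Gamma S^{-1}X-\tfrac12\langle\mathcal L_{S^{-1}}\tilde\Gamma,XX^\top-S\rangle=0.
$$
Thus $\mathcal A^*\pi=0$, and $\pi=\pi_\tau$ by Echeverría's theorem and uniqueness. ∎

### Step 5: The alternating sign, and Corollary 3.4

We have $X_t-(-1)^tx_t/\sqrt\varepsilon\rightsquigarrow0$. By (10) and (20), the one-step increments of $(x_t/\sqrt\varepsilon,\Gamma_t)$ also satisfy $\rightsquigarrow0$. Hence even and odd steps have the same limiting law. That law is invariant under $X\mapsto-X$: explicitly in Theorem 3.2, and by uniqueness in Theorem 3.3. Both theorems therefore hold for $X_t$.

For the corollary, restore $\rho$. Then $\mathcal B=\rho^2\beta$, $\varepsilon S=2a/\beta$ and $\delta\Gamma_*=\rho\Delta$.

If $\gamma<\infty$, the two random terms of (5) are asymptotically independent Gaussians. Their variances are $\varepsilon\mathcal BS/2=\rho^2a$ and $2\rho^2g_3^2a/\beta$. This gives the normal limit.

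If $\gamma=\infty$, the first claim is Theorem 3.2. For the second, note that $\nabla\ell(m_t)=\nabla^2g(p_t)v_t+O(|v_t|^2+\varepsilon)$, and that the top eigenvector at $m_t$ is $\pm U+O(|v_t|+\varepsilon)$. Thus $\rho^2c_t/(4\varepsilon)-X_t^2\rightsquigarrow0$. Solving (2) gives
$$
\frac{2-\rho\lambda_t^{\rm VF}}{\delta}\rightsquigarrow\frac2{X^2}=\frac{\Gamma_*}{G^2}.\qquad∎
$$

## D Proof of Theorem 4.1

Take $\mu$ as in Appendix C, and let $\mathbb E$ denote integration under $\mu_\tau$. By Theorem 3.1, $\Gamma>0$ almost surely. Here $u=\Gamma^2/\mathcal B$.

In (21), put $F(y)=y\,\psi(y^2/\mathcal B)$ and substitute $u+s=y^2/\mathcal B$. For all $F\in C_c^\infty((0,\infty))$, this gives
$$
\mathbb E\,F(\Gamma)=\frac{4\kappa(U)(2\mathcal B)^{\alpha/2-1}}S\;\mathbb E\int_\Gamma^\infty F(y)\,(y^2-\Gamma^2)^{-\alpha/2}\,dy.
$$
This is an equality of two measures on $(0,\infty)$, so it holds for every Borel $F\ge0$. Let $Z$ be $\Gamma$ divided by the constant in Theorem 4.1. Rescaling gives
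$$
\mathbb E\,F(Z)=\mathbb E\int_Z^\infty F(y)\,(y^2-Z^2)^{-\alpha/2}\,dy.\tag{23}
$$

*Moments.* Take $F(y)=y^{-s}$ with $s\ge0$. The substitution $y=Z/\sqrt r$ yields
$$
\mathbb E\,Z^{-s}=\tfrac12\,\mathrm B\Big(1-\frac\alpha2,\frac{s+\alpha-1}2\Big)\,\mathbb E\,Z^{-(s+\alpha-1)}.
$$
Starting from $s=0$ and iterating gives (8).

The $i$-th factor in (8) is at most $Ci^{1-\alpha/2}$. So the moments of $Z^{1-\alpha}$ are at most $C^jj!$, and they determine its law. Every subsequential limit therefore has the same law of $\Gamma$, for almost every $\tau$. This proves both the existence of $Z_\alpha$ and the convergence.

*Tail.* Take $F=\mathbf 1_{(r,\infty)}$ in (23). Then
$$
\mathbb P(Z>r)=r^{1-\alpha}\,\mathbb E\,\Psi(Z/r),\qquad\Psi(s)=\int_{\max(1,s)}^\infty(y^2-s^2)^{-\alpha/2}\,dy.
$$
Since $1<\alpha<2$, we have $\Psi\le\Psi(1)<\infty$, and $\Psi(s)\to1/(\alpha-1)$ as $s\to0$. Dominated convergence gives $\mathbb P(Z>r)\sim r^{1-\alpha}/(\alpha-1)$. ∎
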